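# Uniform ergodicity and mixing time of the multidimensional Kohonen algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Kohonen algorithm with constant learning rate $\epsilon$ and bounded data of dimension at least two. We prove that a symmetric neighborhood function gives a uniformly ergodic chain for every atomless nonsingular stimuli distribution if and only if its graph is connected and its rows are pairwise distinct. This covers Gaussian neighborhoods and the usual step neighborhoods. If the winner has a strictly larger rate than all other neurons, then symmetry is not needed, and atoms and coinciding initial weights are allowed. The invariant measure is absolutely continuous, and the mixing time in total variation is at most $e^{C/\epsilon}$. This order is attained for Gaussian, eight-neighbor, two-neighbor and zero-neighbor networks.

**AMS subject classification.** Primary 60J05; Secondary 60J20, 92B20.

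**Key words and phrases.** Kohonen algorithm, Markov process, uniform ergodicity, coupling, mixing time, metastability.

## 1 Introduction

Kohonen's self-organizing map [10] represents a distribution $P$ on a data space $Q\subset\mathbb R^d$ by weight vectors $X_i\in Q$, one for each neuron $i\in I=\{1,\dots,N\}$. The network is fed independent stimuli $v^0,v^1,\dots$ with law $P$. The winner at time $t$ is the smallest index $w$ with

$$|X_w^t-v^t|=\min_{i\in I}|X_i^t-v^t|,\tag{1}$$

and the new weights are

$$X_i^{t+1}=X_i^t+\epsilon f_{wi}(v^t-X_i^t),\qquad i\in I.\tag{2}$$

Here $\epsilon\in(0,1)$ is the learning rate and $f$ is the neighborhood function. Our standing assumptions are that $d\ge2$, $N\ge2$, $Q$ is a bounded convex Borel set, and

$$0\le f_{wi}\le f_{ww}\le1,\qquad f_{ww}>0 .$$

We ask for which $f$ and $P$ the Markov chain $(X^t)$ forgets its initial state, and how long this takes when $\epsilon$ is small.

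For one-dimensional data, convergence in distribution on the ordered states was studied by Cottrell and Fort [3] and by Bouton and Pagès [1]. In higher dimension, Bouton and Pagès [2] proved uniform ergodicity of the zero-neighbor algorithm, where $f$ is the identity matrix, under a convexity assumption on the support. They also studied the absolute continuity of its invariant measure. Flanagan [7] showed that a network with positive decreasing $f$ reaches an ordered state with positive probability. The survey [4, Section 5.1] records the common expectation that the multidimensional chain is irreducible.

The closest result, and the most general one known to us, is Theorem 1 of Sadeghi [12]. It asserts uniform ergodicity on the set of states in which some weight differs from all the others. Its proof uses the following hypotheses.

- $P$ is absolutely continuous and its support has an interior point.
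- $f_{ww}>f_{wi}$ for $i\ne w$ [12, Proposition 3]. This excludes step neighborhoods such as the eight-neighbor grid.
- There are a neuron $k$ and a nonempty set of non-neighbors of $k$ which contains a neighbor of every other neuron [12, Proposition 1(ii)]. This excludes every positive $f$, in particular the Gaussian one.

No dependence of the rate on $\epsilon$ is obtained there.

We improve this theorem in three ways. First, we only ask that $P$ have a nonzero absolutely continuous part, whose support may be nowhere dense. Second, we replace the conditions on $f$ by conditions which, for symmetric $f$, are necessary and sufficient (Theorems 1 and 2). Third, we prove

$$\sup_x\|P_\epsilon^t(x,\cdot)-\pi_\epsilon\|\le2\,(1-e^{-C/\epsilon})^{\lfloor\epsilon t/C\rfloor}$$

with $C$ independent of $\epsilon$, as long as $\epsilon$ is bounded away from 1. Theorem 3 shows that the exponential dependence on $1/\epsilon$ cannot be avoided.

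**Methodology.** We couple two copies of the chain. Each network is first drawn into a tiny ball and then spread out along a line. Small stimuli transversal to this line order the neurons in a prescribed way in a second direction. Finally the network is spread out in that second direction, on a much larger scale. The outcome is essentially determined by the prescribed order, so the two copies end close together and can be merged exactly. All this takes $O(1/\epsilon)$ steps and requires an accuracy of the stimuli that does not depend on $\epsilon$.

Steering the network by stimuli confined to small sets is a familiar device [2, 3, 7, 12]. So is the use of a controllability rank condition to obtain minorization [11, Chapter 7]. The new ingredients are the splitting argument of Section 3.1 and its use in two orthogonal directions.

## 2 Preliminaries

We write $B(a,r)$ for a closed ball in $\mathbb R^d$, $B(r)=B(0,r)$, and $\lambda$ for Lebesgue measure. Two states $x,y$ are *within* $\eta$ if $\max_i|x_i-y_i|\le\eta$. Let $D_1\subset Q^N$ be the set of states with pairwise distinct components.

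Neuron $j$ is a *neighbor* of $w$ if $f_{wj}>0$. We call $f$ *connected* if every nonempty proper subset $S\subset I$ contains a neuron with a neighbor outside $S$. The smallest positive entry of $f$ is denoted by $f_*$.

Our hypotheses are the following.

**(H1)** $P$ is not singular with respect to $\lambda$.

**(H2)** $f$ is connected, or $Q\subset\operatorname{supp}P$.

**(H3)** One of the following holds:

- (a) $f_{ww}>f_{wi}$ for all $i\ne w$;
- (b) $f$ is symmetric, its rows are pairwise distinct, and $P$ has no atoms.

The state space is $D=Q^N$ in case (a) and $D=D_1$ in case (b). In both cases the columns of $f$ are pairwise distinct.

In a step with winner $w$ and stimulus $v$,

$$X_i^{t+1}-X_j^{t+1}=(1-\epsilon f_{wj})(X_i^t-X_j^t)+\epsilon(f_{wi}-f_{wj})(v-X_i^t).\tag{3}$$

Thus only finitely many stimuli can make two distinct weights coincide, and $D_1$ is absorbing when $P$ has no atoms.

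Let $P_\epsilon^t(x,\cdot)$ be the law of $X^t$ given $X^0=x$. Let $\|\cdot\|$ be the total variation norm, so that mutually singular probabilities are at distance 2. The chain is *uniformly ergodic* on $D$ if $\sup_{x\in D}\|P_\epsilon^t(x,\cdot)-\pi_\epsilon\|\to0$ for an invariant probability $\pi_\epsilon$. Its *mixing time* $t_{\rm mix}(\epsilon)$ is the first $t$ at which this supremum is at most $1/2$. Put

$$\omega_t(x,y)=1-\tfrac12\|P_\epsilon^t(x,\cdot)-P_\epsilon^t(y,\cdot)\|.$$

This is the largest mass of a measure lying below both laws. The next lemma is classical; see [5].

**Lemma 1.** *The function $\omega_t$ is nondecreasing in $t$, and for every nonempty Borel set $A\subset D$,*

$$\omega_{s+t}(x,y)\ge P_\epsilon^s(x,A)\,P_\epsilon^s(y,A)\inf_{x',y'\in A}\omega_t(x',y').\tag{4}$$

*If $\omega_n\ge\alpha>0$ on $D\times D$, there is a unique invariant probability $\pi_\epsilon$, and $\|P_\epsilon^t(x,\cdot)-\pi_\epsilon\|\le2(1-\alpha)^{\lfloor t/n\rfloor}$ for all $x\in D$.*

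**Proof.** Markov kernels do not increase total variation. For (4), integrate $P_\epsilon^t(x',Z)-P_\epsilon^t(y',Z)\le1-\omega_t(x',y')$ against $P_\epsilon^s(x,dx')P_\epsilon^s(y,dy')$ and take the supremum over Borel sets $Z$. If $\omega_n\ge\alpha$, then $P_\epsilon^n$ contracts distances between probabilities by the factor $1-\alpha$, and Banach's fixed point theorem applies. □

By (H1) there are $g>0$ and a Borel set $E\subset Q$ with $\lambda(E)>0$ such that $P\ge g\lambda|_E$. We place the origin at a point of $E$ which is a Lebesgue density point of $E$.

**Lemma 2.** *Let $\eta,R>0$. For all sufficiently small $r>0$ and all $a,b\in B(Rr)$,*

$$\lambda\{\xi\in B(\eta r): a+\xi\in E,\ b+\xi\in E\}\ge\tfrac12\lambda(B(\eta r)).$$

*In particular $P(B(a,\eta r))\ge\frac g2\lambda(B(\eta r))$.*

**Proof.** For small $r$ we have $\lambda(B((R+\eta)r)\setminus E)\le\frac14\lambda(B(\eta r))$. □

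**Blocks.** Fix $\bar\epsilon\in(0,1)$ and let $0<\epsilon\le\bar\epsilon$. A *block* consists of $m=\lceil1/\epsilon\rceil$ consecutive steps, so that $1\le\epsilon m\le2$. A block with constant stimulus $u$ and constant winner $w$ maps $x_i$ to $u+\theta^\epsilon_{wi}(x_i-u)$, where

$$\theta^\epsilon_{wi}=(1-\epsilon f_{wi})^m\ge(1-\epsilon)^m\ge\theta_0:=(1-\bar\epsilon)^{2/\bar\epsilon}.$$

Let $\Theta$ be the closure of the set of matrices $\theta^\epsilon$, $0<\epsilon\le\bar\epsilon$. It is compact. Each $\theta\in\Theta$ has entries $\varphi(f_{wi})$, where $\varphi(s)=(1-\epsilon's)^{\tau/\epsilon'}$ or $\varphi(s)=e^{-\tau s}$, with $0<\epsilon'\le\bar\epsilon$ and $1\le\tau\le2$. Hence

$$\theta_0\le\theta_{wi}\le1,\qquad\theta_{ww}<1,\qquad\theta_{wi}=\theta_{wj}\iff f_{wi}=f_{wj}.\tag{5}$$

## 3 Basic properties of the Kohonen algorithm

In Sections 3.1–3.3 we assume (H1)–(H3) and fix one matrix $\theta\in\Theta$. We call $\epsilon\in(0,\bar\epsilon]$ *$\eta$-close* if all entries of $\theta^\epsilon-\theta$ have modulus less than $\eta$.

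An outcome is achieved *cheaply* from a set of initial states if there are an integer $k\ge0$ and constants $c,\beta>0$ with the following property: for every $\beta$-close $\epsilon$ and every initial state in the set, the outcome holds after exactly $k$ blocks with probability at least $c^m$. These constants may depend on the radii that describe the outcome, but not on $\epsilon$ or on the initial state.

By the Markov property, a fixed number of cheap stages can be concatenated. It is cheap to confine the stimuli of a block to a ball whose $P$-measure has a fixed positive lower bound.

### 3.1 Splitting a collapsed network

We begin with an idealized network on a line, whose neurons form a nonempty set $S\subset I$. They all start at $0$. Their infinitesimal displacements are recorded by a *ranking*, that is, a total preorder on $S$. In case (a) all rankings are *allowed*. In case (b) only those without ties are allowed.

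A *cluster* of $z\in\mathbb R^S$ is a maximal set $C$ of neurons with a common coordinate $z_C$. Let $C^+$ be the smallest index among the highest ranked members of $C$, and $C^-$ the smallest index among the lowest ranked members.

Let $u\in\mathbb R$ differ from all the numbers $(z_i+z_j)/2$, including those with $i=j$. Then there is a unique cluster $C$ nearest to $u$. The *move* $u$ has winner $w=C^+$ if $u>z_C$, and $w=C^-$ if $u<z_C$. It leads to

$$z_i'=u+\theta_{wi}(z_i-u).$$

The move is *admissible* if $z_i\ne z_j$ implies $z_i'\ne z_j'$.

For fixed $w$ and $z_i\neq z_j$, the difference $z_i'-z_j'$ is a nonzero affine function of $u$. So all but finitely many $u$ are admissible, and every $C^\pm$ wins some admissible move. By (5), two members $i,j$ of a cluster stay together exactly when $f_{wi}=f_{wj}$.

A *plan* is a finite sequence of admissible moves starting from $z=0$. A positive multiple of a plan is a plan with the same winners.

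**Lemma 3.** *Fix an allowed ranking on $S$.*

*(i) If $S=I$, some plan ends with pairwise distinct coordinates.*

*(ii) If $S\ne I$ and $f$ is connected, there is a plan whose last winner has a neighbor outside $S$.*

**Proof.** Take a plan ending with the largest possible number of clusters. Let $W$ be the set of all $C^\pm$ for these clusters. By maximality, each row of $f$ with index in $W$ is constant on every cluster.

Suppose that no member of $W$ has a neighbor outside $S$. We claim that all clusters are then singletons. In case (a) this holds because row $C^+$ is constant on $C$.

In case (b), a cluster $C$ with at least two members has $a:=C^+\ne C^-=:b$. For $k\in S$, choose $k'\in W$ in the cluster of $k$. Constancy of the rows $a,k',b$ on clusters and symmetry give

$$f_{ak}=f_{ak'}=f_{k'a}=f_{k'b}=f_{bk'}=f_{bk}.$$

For $k\notin S$ we have $f_{ak}=f_{bk}=0$. Thus rows $a$ and $b$ agree, contrary to (H3). This proves the claim, and with it (i).

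In (ii), the claim would give $W=S$, and our supposition would contradict connectedness. So some $w\in W$ has a neighbor outside $S$. Append an admissible move won by $w$. □

The next lemma is the rank condition. It does not require $f$ to be invertible.

**Lemma 4.** *There is a word $(\hat w_1,\dots,\hat w_L)\in I^L$ such that the $N\times L$ matrix*

$$M(\theta)_{il}=(1-\theta_{\hat w_li})\prod_{j>l}\theta_{\hat w_ji}$$

*has rank $N$.*

**Proof.** For $s\in\mathbb R^L$, the vector $M(\theta)s$ is the result of the updates $h_i\mapsto s_l+\theta_{\hat w_li}(h_i-s_l)$, $l=1,\dots,L$, started at $h=0$.

By (5), the columns of $(\log\theta_{wi})$ are distinct. Finitely many hyperplanes cannot cover all positive integer vectors. Hence there are positive integers $k_w$ for which the numbers $\mu_i=\prod_w\theta_{wi}^{k_w}\in(0,1)$ are distinct.

Take $N$ repetitions of the word $1^{k_1}2^{k_2}\cdots N^{k_N}$, and let $s_l=\sigma_j$ throughout the $j$-th repetition. Then

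$$(M(\theta)s)_i=(1-\mu_i)\sum_{j=1}^N\mu_i^{N-j}\sigma_j.$$

This map of $\sigma$ is onto $\mathbb R^N$, by Vandermonde's determinant. □

We now pass from the idealized network to the algorithm. A *program* on $S$ consists of $z^0\in(\mathbb R^d)^S$ and pairs $(u_l,w_l)\in\mathbb R^d\times S$, $1\le l\le k$. Its states are

$$z_i^l=u_l+\theta_{w_li}(z_i^{l-1}-u_l).$$

It is *strict* if, for every $l$, $w_l$ is the unique neuron nearest to $u_l$ in $z^{l-1}$. Multiplying a plan by a unit vector $e$ gives a program on the line $\mathbb Re$.

An *$\eta$-copy* of a program is a deterministic run of (1)–(2) for $k$ blocks, with only the neurons of $S$ present, such that:

- $\epsilon$ is $\eta$-close;
- the initial state is within $\eta$ of $z^0$;
- every stimulus of block $l$ lies in $B(u_l,\eta)$.

In such runs we allow weights and stimuli anywhere in $\mathbb R^d$. The copy is *faithful* if, for every $l$, neuron $w_l$ wins at every step of block $l$. Note that (1)–(2) commute with rotations and dilations.

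For a unit vector $e$ and $0<\kappa\le1/2$, consider the convex cone

$$K=\{y\in\mathbb R^d:\langle y,e\rangle\ge\kappa|y|\}.$$

A state $x$ is *$(e,\kappa)$-graded* if all differences $x_i-x_j$ lie in $K\cup(-K)$. Its ranking is the one given by the numbers $\langle x_i,e\rangle$. Ties in this ranking occur only between coinciding weights.

For $y\ne0$, the proportion of unit vectors $e$ with $|\langle y,e\rangle|<\kappa|y|$ does not depend on $y$, and tends to zero with $\kappa$. A union bound therefore gives $\kappa_0=\kappa_0(N,d)\in(0,1/2]$ such that

$$\text{any two states are }(e,\kappa_0)\text{-graded for some common }e.\tag{6}$$

**Lemma 5.** *Fix a program.*

*(i) A faithful $\eta$-copy ends within $O(\eta)$ of $z^k$.*

*(ii) If the program is strict and $\eta$ is small, every $\eta$-copy is faithful.*

*(iii) Let the program be a plan placed on $\mathbb Re$, and fix $\kappa$. If $\eta$ is small, every $\eta$-copy whose initial state is $(e,\kappa)$-graded, with the ranking of the plan, is faithful.*

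*The constants are independent of $\epsilon$ and of the copy, and are unchanged by rotations of the program.*

**Proof.** Let $Y$ follow (2) with the initial state and stimuli of the copy, but with the winner $w_l$ imposed in block $l$. Compare it with the trajectory that has the same $\epsilon$ and imposed winners, starts at $z^0$, and receives exactly the stimuli $u_l$. Since (2) is a convex combination, the two stay within $\eta$ of each other. After $l$ blocks the second trajectory is a fixed polynomial in $\theta^\epsilon$, whose value at $\theta$ is $z^l$. This proves (i).

Fix a block $l$ and write $u=u_l$, $w=w_l$, $z=z^{l-1}$. By the same comparison, after $s<m$ steps of this block the next stimulus $v$ satisfies

$$v-Y_i=(1-\epsilon f_{wi})^s(u-z_i)+O(\eta),\qquad i\in S.\tag{7}$$

It suffices to check that rule (1), applied to $Y$ and $v$, selects $w$. Then $Y$ equals the copy, by induction on time.

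We have $(1-\epsilon f_{wj})^s\ge(1-\epsilon f_{ww})^s\ge\theta_0$. So if $|u-z_j|>|u-z_w|$, then for small $\eta$

$$|v-Y_j|-|v-Y_w|\ge\theta_0\big(|u-z_j|-|u-z_w|\big)-O(\eta)>0.$$

This proves (ii). In (iii) it disposes of all $j$ outside the cluster $C$ of $w$.

Let $j\in C\setminus\{w\}$. We may assume that $u-z_w$ is a positive multiple of $e$, so that $w=C^+$; otherwise replace $e$ by $-e$. By admissibility, $w$ and $j$ have been in a common cluster since the start of the plan. Hence $f_{w'w}=f_{w'j}$ for every earlier winner $w'$. By (3), at the beginning of the block the difference $\Delta=Y_w-Y_j$ is a positive multiple of its initial value. So $\Delta\in K$, and $\Delta=0$ is possible only if $w<j$.

By (7), throughout the block both $v-Y_w$ and $v-Y_j$ have the form $ae+O(\eta)$ with $a\ge\theta_0|u-z_w|$. For small $\eta$ it follows that $v-Y_w\in K$, and that

$$\langle y,2v-Y_w-Y_j\rangle>0\qquad\text{for all }y\in K\setminus\{0\}.$$

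By (3), one step replaces $\Delta$ by

$$(1-\epsilon f_{wj})\Delta+\epsilon(f_{ww}-f_{wj})(v-Y_w).$$

Thus $\Delta$ stays in $K$, and cannot return to zero once it is nonzero. Finally,

$$|v-Y_j|^2-|v-Y_w|^2=\langle\Delta,2v-Y_w-Y_j\rangle.$$

If $\Delta\ne0$, then $w$ is strictly nearer to $v$ than $j$. If $\Delta=0$, then $w<j$. In both cases $w$ beats $j$. □

In (iii) no lower bound on the initial distances between weights is needed. This is why our estimates will be uniform in the initial state.

### 3.2 Gathering the weights

**Proposition 1.** *For every $r>0$, the set $B(r)^N$ is reached cheaply from $D$.*

**Proof.** *Case 1: $f$ is connected.* We prove the following statement by induction on $n\le N$.

$(G_n)$ For every $r>0$, one can cheaply achieve from $D$ that all stimuli used lie in $B(r)$ and at least $n$ weights end in $B(r)$.

The statement $(G_0)$ is trivial. Assume $(G_n)$ with $n<N$. It suffices to prove $(G_{n+1})$ for small $r$.

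We only use stimuli in $B(r/4)$. Under such stimuli no weight leaves $B(r)$, and no term of

$$\Phi=\sum_i\max(|X_i|,r/4)$$

increases. If a neighbor of the winner lies outside $B(r)$ before and after a step, then $\Phi$ drops by at least $3\epsilon f_*r/4$ in that step.

We construct a cheap *round* after which either $n+1$ weights lie in $B(r)$, or $\Phi$ has dropped by at least $3f_*r/4$. Since $0\le\Phi\le N\max(\operatorname{diam}Q,r)$, a fixed number of rounds then proves $(G_{n+1})$.

For $n=0$, a round is one block of stimuli in $B(r/4)$. This works because each winner is its own neighbor.

For $n\ge1$, fix a plan as in Lemma 3(ii) for every $S$ of size $n$ and every allowed ranking on $S$. Scale these finitely many plans so that $|u_l|\le1/8$. Choose $\eta\le1/8$ for which Lemma 5(iii) applies to all of them with $\kappa=\kappa_0$. Take $r$ so small that Lemma 2 holds for this $\eta$ and $R=1$.

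Begin the round by applying $(G_n)$ with radius $\eta r$. If at least $n+1$ weights now lie in $B(r)$, nothing more is required. Otherwise the weights of a set $S$ of size $n$ lie in $B(\eta r)$, and all others lie outside $B(r)$. Choose $e$ by (6), take the plan for the resulting ranking on $S$, and confine the stimuli of its $l$-th block to $B(ru_le,\eta r)$. In either case, add blocks with stimuli in $B(\eta r)$ so that all rounds have the same length. By Lemma 2 the round is cheap.

Suppose that no further weight enters $B(r)$. The stimuli and the weights of $S$ stay in $B(r/4)$, so no neuron outside $S$ wins during the plan. By Lemma 5(iii), the winners are those of the plan. In each of the $m$ steps of its last block, a neighbor of the winner lies outside $B(r)$. Since $\epsilon m\ge1$, $\Phi$ drops by at least $3f_*r/4$.

*Case 2: $Q\subset\operatorname{supp}P$.* For each $\delta>0$, a finite $\delta/2$-net of $Q$ shows that $\inf_{a\in Q}P(B(a,\delta))>0$.

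Suppose all weights lie in $B(R)$, where $R\ge r$, and call $h(y)=R-|y|$ the *depth* of $y$. The function $h$ is concave and 1-Lipschitz. Put $\sigma=\theta_0(1-e^{-f_*/N})/8$. Let $0<b\le r$, and suppose that the weights of a set $G$ of $n<N$ neurons have depth at least $b$. We claim that after one cheap block all weights are still in $B(R)$, and $n+1$ of them have depth at least $\sigma b$.

Put $\delta=\theta_0b/8$ and choose $i\notin G$. If $h(x_i)\ge\delta$, stimuli in $B(\delta)$ keep the weights of $G\cup\{i\}$ at depth at least $\delta$, and the claim follows.

Otherwise let $a\in Q$ be the point of the segment $[0,x_i]$ with $h(a)=2\delta$, and use stimuli in $B(a,\delta)$. These have depth at least $\delta$, so by concavity

$$h(X_j^{t+1})\ge(1-\epsilon f_{wj})h(X_j^t)+\epsilon f_{wj}\delta.\tag{8}$$

All depths remain nonnegative, and those in $G$ remain at least $\theta_0b=8\delta$. The weight $X_i$ stays in $B(a,2\delta)$. Every winner is therefore within $3\delta$ of the stimulus, and has depth at most $6\delta$. So no member of $G$ wins, and some neuron outside $G$ wins at least $m/N$ times. By (8), its final depth is at least $(1-e^{-f_*/N})\delta=\sigma b$. This proves the claim.

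Starting with $n=0$ and $b=r$, we see that $N$ blocks reduce $R$ by $\sigma^Nr$. Since $Q\subset B(\operatorname{diam}Q)$, a fixed number of repetitions completes the proof. □

### 3.3 Coupling

For each allowed ranking on $I$, fix a plan ending with distinct coordinates. By appending admissible moves, we give all these plans a common length $L_0$. The *natural ranking* places $i$ above $j$ when $i>j$. Let $z^*\in\mathbb R^N$ be the final state of its plan.

The next proposition is where $d\ge2$ is used.

**Proposition 2.** *For every $\delta>0$ there are $\eta,R>0$ with the following property. Let $e,e'$ be orthonormal, let $\epsilon$ be $\eta$-close, and let $x\in B(\eta)^N$ be $(e,\kappa_0)$-graded with an allowed ranking. Then there are points $a_1,\dots,a_{2L_0+L}\in B(R)$ such that every run from $x$ whose stimuli in block $l$ lie in $B(a_l,\eta)$ ends within $\delta$ of $(z_i^*e')_{i\in I}$.*

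**Proof.** There are finitely many rankings, so we may fix that of $x$. Let $z$ be the final state of its plan. All clusters of $z$ are singletons. Hence there are successive admissible moves $u_1,\dots,u_L$ from $z$ whose winners form the word of Lemma 4.

Choose $s\in\mathbb R^L$ with $M(\theta)s=(1,2,\dots,N)^T$. Consider the program with initial state $(z_ie)_i$, winners $\hat w_l$, and stimuli

$$u_le+\alpha s_le',\qquad l=1,\dots,L.$$

It is strict for $\alpha=0$, and hence for some fixed small $\alpha>0$. Its final state $y$ satisfies $\langle y_i,e'\rangle=\alpha i$.

Every state $y'$ within $\alpha/4$ of $y$ lies in $B(R_1)^N$, for some fixed $R_1$, and satisfies $\langle y_i'-y_j',e'\rangle\ge\alpha/2$ for $i>j$. So $y'$ is $(e',\kappa_1)$-graded with the natural ranking, where $\kappa_1=\min(1/2,\alpha/(4R_1))$.

Apply Lemma 5(i),(ii) to this program, and then Lemma 5(i),(iii) to the plan that precedes it on $\mathbb Re$. We obtain $\eta_1>0$ such that every $\eta_1$-copy of these $L_0+L$ blocks, whose initial state is $(e,\kappa_0)$-graded with the given ranking, ends within $\alpha/4$ of $y$.

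Next apply Lemma 5(i),(iii) to the plan of the natural ranking, placed on $\mathbb Re'$. We obtain $\eta_2>0$ such that every $\eta_2$-copy of it, whose initial state is $(e',\kappa_1)$-graded with the natural ranking, ends within $\delta$ of $(z_i^*e')_i$.

Dilate the first $L_0+L$ blocks by the factor $\rho=\eta_2/R_1$. Their final states then lie in $B(\eta_2)^N$, and have the same grading and ranking as before. Follow them by the plan on $\mathbb Re'$. The assertion holds with $\eta=\min(\eta_1,\rho\eta_1,\eta_2)$. □

**Proposition 3.** *There are an integer $k\ge1$ and $c,\beta>0$ such that, for every $\beta$-close $\epsilon$, all $x,y\in D$, and every Lebesgue null Borel set $Z$,*

$$\omega_{km}(x,y)\ge c^m,\qquad P_\epsilon^{km}(x,Z)\le1-c^m.\tag{9}$$

**Proof.** *Choice of constants.* Choose admissible moves $u_1^*,\dots,u_L^*$ from $z^*$ whose winners form the word of Lemma 4. On any line $\mathbb Re'$ they give a strict program. Choose $\eta_3>0$ so that all its $\eta_3$-copies are faithful.

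After decreasing $\eta_3$, there is $A\ge1$ such that for every $\eta_3$-close $\epsilon$ the matrix $M(\theta^\epsilon)$ has a right inverse with absolute row sums at most $A$. Put $\delta=\eta_3/(4A)$, and take $\eta,R$ from Proposition 2. Enlarge $R$ so that $R\ge\max_l|u_l^*|+\eta_3$. Fix $r>0$ so small that Lemma 2 holds for both $(\eta,R)$ and $(\eta_3/2,R)$. From now on $\epsilon$ is $\min(\eta,\eta_3)$-close.

For a unit vector $e'$, let $U(e')$ be the set of states in $D$ within $\delta r$ of $(rz_i^*e')_i$.

*Exact merging.* Let $x,y\in U(e')$. Using the right inverse, choose $h_1,\dots,h_L\in\mathbb R^d$ with $|h_l|\le2A\delta r=\eta_3r/2$ and

$$\sum_lM(\theta^\epsilon)_{il}\,h_l=\Big(\prod_l\theta^\epsilon_{\hat w_li}\Big)(x_i-y_i),\qquad i\in I.\tag{10}$$

At step $t$ of block $l$, give the run from $x$ the stimulus $ru_l^*e'+\xi^t$, and give the run from $y$ the stimulus $ru_l^*e'+h_l+\xi^t$. Here $\xi^t\in B(\eta_3r/2)$ is arbitrary. After division by $r$, both runs are $\eta_3$-copies, so both have winner $\hat w_l$ in block $l$. By (2) and (10), they end at the same state $\Psi(\xi)$. The map $\Psi$ is affine. Its linear part is onto $(\mathbb R^d)^N$, because $M(\theta^\epsilon)$ has rank $N$.

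Let $G_l$ be the set of $\xi\in B(\eta_3r/2)$ for which both stimuli of block $l$ lie in $E$. Let $\nu$ be the image under $\Psi$ of $g^{Lm}$ times Lebesgue measure on $G_1^m\times\dots\times G_L^m$. Then $\nu$ is absolutely continuous, and lies below both $P_\epsilon^{Lm}(x,\cdot)$ and $P_\epsilon^{Lm}(y,\cdot)$. By Lemma 2, its mass is at least

$$\Big(\frac g2\,\lambda(B(\eta_3r/2))\Big)^{Lm}=:c_3^m.\tag{11}$$

*Arbitrary initial states.* By Proposition 1, after possibly restricting $\epsilon$ to be still closer, the chain from any state of $D$ lies in $B(\eta r)^N$ after $k_1$ blocks with probability at least $c_1^m$.

Given two states in $D\cap B(\eta r)^N$, choose a common $e$ by (6), and a unit vector $e'\perp e$. Both rankings are allowed, because the states lie in $D$. Apply Proposition 2, dilated by $r$, together with Lemma 2. Each of the two chains lies in $U(e')$ after $2L_0+L$ blocks with probability at least $c_2^m$, where $c_2>0$ does not depend on the states, on $e,e'$, or on $\epsilon$.

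Now (11) and two applications of (4) give the first inequality of (9), with $k=k_1+2L_0+2L$ and $c=c_1^2c_2^2c_3$. For the second, follow a single chain through the same three stages and use $\nu(Z)=0$. □

### 3.4 Metastable states

For the lower bound, consider a probability $\mu=\sum_{k=1}^nq_k\delta_{y_k}$ with distinct atoms $y_k\in Q$. We call $x^*\in Q^N$ a *strict equilibrium* of $\mu$ if each $y_k$ has a unique nearest neuron $w_k$ in $x^*$ and, for all $i$,

$$b_i:=\sum_kq_kf_{w_ki}>0,\qquad x_i^*=\frac1{b_i}\sum_kq_kf_{w_ki}\,y_k.$$

We say that $P$ is *$\delta$-near* $\mu$ if $P(B(y_k,\delta))\ge q_k-\delta$ for all $k$. Put $V(x)=\sum_i|x_i-x_i^*|^2$. The next lemma uses the standard exponential Lyapunov function for small-noise exit problems.

**Lemma 6.** *Let $x^*$ be a strict equilibrium of $\mu$. For every small $r>0$ there are $\delta,c>0$ such that, if $P$ is $\delta$-near $\mu$, $\epsilon$ is small and $X^0=x^*$, then*

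$$\Pr\Big(\max_{s\le t}V(X^s)>r^2\Big)\le(1+t)e^{-c/\epsilon}\qquad\text{for all }t.$$

**Proof.** Let $b=\min_ib_i\le1$ and $\Gamma=\sqrt N\operatorname{diam}Q$. Write one step as $x\mapsto x+\epsilon\zeta$, so that $|\zeta|\le\Gamma$ in the Euclidean norm of $\mathbb R^{Nd}$.

If $r$ and $\delta$ are small, the balls $B(y_k,\delta)$ are disjoint, and $w_k$ wins on $B(y_k,\delta)$ whenever $V(x)\le r^2$. For such $x$ we have $\mathbb E\zeta_i=-b_i(x_i-x_i^*)+O(\delta)$. Decreasing $\delta$, we get

$$\langle x-x^*,\mathbb E\zeta\rangle\le-bV(x)+br^2/16.$$

Put $\gamma=b/(2\Gamma^2)$ and $W=e^{\gamma V/\epsilon}$. Hoeffding's lemma [9] states that $\log\mathbb Ee^T\le\mathbb ET+a^2/2$ if $|T|\le a$. Apply it to $T=2\gamma\langle x-x^*,\zeta\rangle$. For $\epsilon\Gamma^2\le br^2/8$ and $V=V(x)\le r^2$ this gives

$$\log\frac{\mathbb EW(x+\epsilon\zeta)}{W(x)}\le-2\gamma bV+\frac{\gamma br^2}8+2\gamma^2\Gamma^2V+\gamma\epsilon\Gamma^2\le\gamma b\Big(\frac{r^2}4-V\Big).$$

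So $\mathbb EW(x+\epsilon\zeta)$ is at most $W(x)$ when $r^2/4\le V\le r^2$, and at most $e^{\gamma r^2/(2\epsilon)}$ when $V\le r^2/4$.

Let $\tau$ be the first time at which $V>r^2$. It follows that

$$e^{\gamma r^2/\epsilon}\Pr(\tau\le t)\le\mathbb EW(X^{t\wedge\tau})\le(1+t)e^{\gamma r^2/(2\epsilon)}.$$

This is the assertion with $c=\gamma r^2/2$. □

## 4 Main results

Theorem 1 gives uniform ergodicity with a rate. Theorems 2 and 3 show that its conditions on $f$ and the order of its rate are optimal.

**Theorem 1.** *Assume (H1)–(H3). For every $\epsilon\in(0,1)$ the chain has a unique invariant probability $\pi_\epsilon$ on $D$, and $\pi_\epsilon$ is absolutely continuous with respect to Lebesgue measure on $\mathbb R^{Nd}$. For every $\bar\epsilon<1$ there is a constant $C=C(Q,P,f,\bar\epsilon)$ such that*

$$\sup_{x\in D}\|P_\epsilon^t(x,\cdot)-\pi_\epsilon\|\le2\,(1-e^{-C/\epsilon})^{\lfloor\epsilon t/C\rfloor}\qquad\text{for all }t\ge0,\ 0<\epsilon\le\bar\epsilon.$$

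*In particular $t_{\rm mix}(\epsilon)\le e^{C'/\epsilon}$ for these $\epsilon$, with $C'$ independent of $\epsilon$.*

**Proof.** Proposition 3 provides constants $k,c$ for an open neighborhood of each $\theta\in\Theta$. Finitely many of these neighborhoods cover $\Theta$. Take the largest of their $k$ and the smallest of their $c$. Since $\omega_t$ is nondecreasing in $t$, we have $\omega_{km}\ge c^m$ on $D\times D$ for every $\epsilon\le\bar\epsilon$. Lemma 1 and the bound $m\le2/\epsilon$ give existence, uniqueness and the estimate, with $C=\max(2k,2\log(1/c))$.

For absolute continuity we use a pure-type argument in the manner of Dubins and Freedman [6]. For a fixed stimulus, one step acts on $x$ by one of $N$ invertible affine maps. Hence the preimage of a Lebesgue null set is null. By Fubini's theorem, $Z'=\{x:P_\epsilon^n(x,Z)>0\}$ is null whenever $Z$ is.

Let $s$ be the supremum of $\pi_\epsilon(Z)$ over null Borel sets $Z$, and take $n=km$ and $c$ as in (9). Then

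$$\pi_\epsilon(Z)=\int_{Z'}P_\epsilon^n(x,Z)\,\pi_\epsilon(dx)\le(1-c^m)s.$$

Therefore $s=0$. □

**Remark 1.** A uniformly ergodic chain is positive Harris recurrent and its whole state space is small [11, Chapter 16]. By [11, Theorem 17.0.1], the law of large numbers for $\pi_\epsilon$-integrable functions therefore holds under (H1)–(H3). So do the central limit theorem and the law of the iterated logarithm for bounded functions with positive asymptotic variance. This extends [12, Theorem 2].

**Theorem 2.** *Let $f$ be symmetric and let $\epsilon\in(0,1)$.*

*(i) Suppose that $P$ has no atoms and that (H1) and (H2) hold. Then the chain is uniformly ergodic on $D_1$ if and only if the rows of $f$ are pairwise distinct.*

*(ii) The chain is uniformly ergodic on $D_1$ for every bounded convex $Q$ and every atomless nonsingular $P$ on $Q$ if and only if $f$ is connected and its rows are pairwise distinct.*

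**Proof.** Sufficiency follows from Theorem 1. For necessity it is enough to find two initial states in $D_1$ whose laws are mutually singular at all times.

If rows $i$ and $j$ agree, so do columns $i$ and $j$. By (3), the direction of $X_i^t-X_j^t$ never changes. Since $Q$ is convex and $\lambda(Q)>0$, it has interior points. So there are initial states with different directions.

If $f$ is not connected, choose a nonempty proper set $S$ with no neighbors outside $S$. Let $Q=B(5)$ and let $P$ be uniform on $B(1)$. Start the weights of $S$ in $B(1)$, and the others outside $B(4)$. The latter never win and never move. Two different choices of their positions give the required states. □

**Remark 2.** Some hypothesis like (H2) is also needed in [12, Theorem 1], although none is stated. Let $N=3$, let $f$ be the identity, let $P$ be uniform on two small distant balls, and let $Q$ be their convex hull. The hypotheses listed in Section 1 hold. But if one weight starts in each ball, a third weight near the midpoint never moves.

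**Remark 3.** The other restrictions in Theorem 1 cannot simply be dropped.

- If $d=1$, $N=2$ and $f_{12}=f_{21}<f_{11}=f_{22}$, the sign of $X_1-X_2$ is preserved.
- If $P$ is carried by a hyperplane meeting the interior of $Q$, each weight stays on its initial side of that hyperplane.
- In case (b), $D_1$ cannot be replaced by $Q^N$. If the first row of $f$ is constant, a state with all weights equal stays collapsed.

**Theorem 3.** *Assume (H1)–(H3), and suppose that $\mu$ has two different strict equilibria in $D$. If $P$ is $\delta$-near $\mu$, with $\delta=\delta(Q,f,\mu)$ small enough, then there are $c,C>0$ such that*

$$e^{c/\epsilon}\le t_{\rm mix}(\epsilon)\le e^{C/\epsilon}\qquad\text{for all small }\epsilon.\tag{12}$$

*In particular, let $Q$ have nonempty interior, and let $f$ be one of the following.*

*(i) A Gaussian neighborhood $f_{wi}=\exp(-|p_w-p_i|^2/s^2)$, where $s>0$ and $p_1,\dots,p_N$ are distinct points of a Euclidean space.*

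*(ii) The step neighborhood $f_{wi}=\mathbf 1\{\max_j|w_j-i_j|\le1\}$ on a lattice $\prod_{j=1}^p\{1,\dots,n_j\}$, where $p\le d$ and all $n_j\ge3$.*

*(iii) The identity matrix.*

*Then (12) holds for some $P$ with a smooth density bounded above and away from zero on $Q$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, apply Lemma 6 to both equilibria, with $r$ so small that the two regions $\{V\le r^2\}$ are disjoint. At time $t$, the probabilities which the two chains give to the first region differ by at least $1-2(1+t)e^{-c/\epsilon}$. At $t=t_{\rm mix}(\epsilon)$ they differ by at most $1/2$. Hence $t_{\rm mix}(\epsilon)\ge\frac14e^{c/\epsilon}-1$, which gives (12) with a smaller $c$.

If the atoms of $\mu$ are interior to $Q$, then for every $\delta$ some density of the stated kind is $\delta$-near $\mu$. With such a density, (H1) and (H2) hold. Families (i) and (iii) satisfy (H3a), and family (ii) satisfies (H3b). It remains to find $\mu$ with two strict equilibria. A similarity will place it inside $Q$.

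(i) Give mass $1/2$ to each of two points $y_1\ne y_2$. Choose $a,b$ maximizing $|p_a-p_b|$, and put

$$x_i^*=\frac{f_{ai}y_1+f_{bi}y_2}{f_{ai}+f_{bi}}.$$

The ratio $f_{ai}/f_{bi}$ is a strictly increasing function of $\langle p_i,p_a-p_b\rangle$. By the choice of $a$ and $b$, this has its unique maximum at $i=a$ and its unique minimum at $i=b$. So $a$ and $b$ are the unique neurons nearest to $y_1$ and $y_2$, and $x^*$ is a strict equilibrium. Exchanging $y_1$ and $y_2$ gives a second one.

(ii) We use a product equilibrium, as in [8]. Let $\mu$ be uniform on the lattice, viewed as a subset of $\mathbb R^d$. Let $x_i^*$ be the mean of the lattice points which are neighbors of $i$. Its $j$-th coordinate is $3/2$ if $i_j=1$, is $n_j-1/2$ if $i_j=n_j$, and is $i_j$ otherwise. Comparing coordinates shows that $i$ is the unique neuron nearest to the lattice point $i$. So $x^*\in D_1$ is a strict equilibrium. Its image under a coordinate reflection of the lattice is another.

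(iii) Let $\mu$ be uniform on $N$ points. Every bijective assignment of these points to the neurons is a strict equilibrium. □

## 5 Conclusion

The results can be summarized as follows.

1- For symmetric neighborhoods and atomless nonsingular data of dimension at least two, uniform ergodicity on $D_1$ has only two obstructions: two neurons with identical neighborhoods, and a disconnected network. The second disappears when the data fill $Q$. Neither a lattice structure nor monotonicity of $f$ in a lattice distance plays a role.

2- For a connected network, the coupling uses the stimuli distribution only near one Lebesgue density point. An arbitrarily small absolutely continuous part is enough to make the whole invariant measure absolutely continuous.

3- The initial state is forgotten within time $e^{O(1/\epsilon)}$, and standard networks can need time of this order even for smooth positive densities. Our constant $C$ comes from a compactness argument. We have not determined its dependence on $N$, nor whether every $f$ satisfying (H3) mixes exponentially slowly for some $P$.
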